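# Optimal customized proximal point algorithms for saddle-point problems in arbitrary geometry: a martingale approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a splitting method can solve $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\{\theta_1(x)-y^TAx-\theta_2(y)\}$ when its proximal terms may be nonlinear, asymmetric and different at every step. The matrix $A$ and the compact convex sets $\mathcal X,\mathcal Y$ are known, and only subproblems involving the convex functions $\theta_1,\theta_2$ are counted. Guarantees must be dimension-free, meaning that they hold for all Cartesian powers of the sets with the averaged coupling. We prove that the minimax duality gap after $t\ge2$ subproblems lies between $\Phi_{t+1}$ and $\Phi_{t-1}$. Here $\Phi_L$ is the supremum of the lengths of intervals that the mean of $y^TAx$ can cross $L$ times along a martingale in $\mathcal X\times\mathcal Y$. The upper bound comes from a deterministic customized proximal point algorithm, and the lower bound covers randomized algorithms. For dual unit balls and $A=I$, it follows that $\ell_p(E)$, $1<p<\infty$, admits a dimension-free $O(1/t)$ rate exactly when $E$ is a UMD Banach space. The optimal asymptotic constant is the UMD constant of $E$. For $\ell_p$ it is Burkholder's constant $\max\{p,p/(p-1)\}-1$.

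**Keywords.** Saddle-point problem, proximal point algorithm, $O(1/t)$ convergence rate, oracle complexity, martingales, UMD spaces.

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be nonempty compact convex sets, let $A\in\mathbb R^{m\times n}$, and let $\theta_1,\theta_2$ be closed proper convex functions with domains in $\mathcal X,\mathcal Y$ respectively. We study the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\{\theta_1(x)-y^TAx-\theta_2(y)\}.\tag{1.1}$$

Throughout, $w=(x,y)$, $\Omega=\mathcal X\times\mathcal Y$ and $q(w)=y^TAx$.

Gu, He and Yuan [6] derive splitting methods by customizing the metric of the proximal point algorithm (PPA). Their two metrics for (1.1), which build on [3, 7], are the Hessians of $h+q$ and $h-q$, where

$$h(w)=\tfrac r2\|x\|^2+\tfrac s2\|y\|^2,\qquad rs\ge\|A^TA\|.\tag{1.2}$$

They prove an $O(1/t)$ rate, and they end by proposing asymmetric metrics. Their approach raises two questions. Which proximal terms are best for given $A,\mathcal X,\mathcal Y$? Can any other use of the subproblems do better?

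Call a bounded function $h$ on $\Omega$ a *kernel* if $h+q$ and $h-q$ are both convex. Three lines of earlier work bear on these questions.

1). For Euclidean balls the order $1/t$ is optimal. See Woodworth and Srebro [22] for proximal oracles, Ouyang and Xu [17] for first-order oracles, and Luo, Rodomanov and Stich [11] for the communication cost of gradient-span methods.

2). In other geometries, mirror-prox [15] and Bregman primal-dual methods [4] are usually analyzed with separable kernels $h_1(x)+h_2(y)$. For the $\ell_p$ ball with $p\ne2$ and its dual ball, these give constants that grow polynomially with the dimension (Proposition 8.2). Sherman [20] overcame such a barrier for the cube and the simplex with a nonseparable regularizer; see also [9].

3). Martingale inequalities characterize regret in online learning [5, 21]. Burkholder [1] related such inequalities to special functions, and functions similar to kernels appear in Nazarov and Treil [14]. Kalton, Konyagin and Veselý [10] proved that a continuous quadratic form is a difference of continuous convex functions exactly when its operator is UMD (unconditional martingale differences).

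We allow every continuous strictly monotone proximal term and count the subproblems in which $\theta_1$ or $\theta_2$ occurs. Let $e_t^\infty$ be the minimax expected gap after $t$ subproblems, in the worst case over all Cartesian powers of $(A,\mathcal X,\mathcal Y)$; see Section 2.1. Our results are the following.

1). For every $A,\mathcal X,\mathcal Y$ and $t\ge2$,
$$\Phi_{t+1}\le e_t^\infty\le\Phi_{t-1}$$
(Theorem 5.2). A martingale crossing number therefore determines the complexity to within two subproblems.

2). If $\mathcal X$ or $\mathcal Y$ is symmetric about the origin, then $t\,e_t^\infty$ converges to the least oscillation of a kernel (Theorem 6.2). A customized PPA with one fixed kernel is then asymptotically optimal, including the constant.

3). For dual unit balls, $A=I$ and $1<p<\infty$, the space $\ell_p(E)$ admits a dimension-free $O(1/t)$ rate if and only if $E$ is UMD (Theorem 7.1). This equivalence also holds when all subproblems must be convex minimizations (Theorem 7.2).

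To our knowledge, no earlier result characterizes this complexity for arbitrary convex sets. These are statements about oracle complexity: computation with the known data is free, and the optimal proximal terms need not be cheap to evaluate.

Section 2 fixes the model. Sections 3 and 4 give the algorithm and its rate, and Section 5 gives the lower bound. Sections 6 and 7 identify the optimal constant. Section 8 treats particular norms, and Section 9 concludes.

## 2 Preliminaries

### 2.1 The variational reformulation and the oracle

Put $\theta(w)=\theta_1(x)+\theta_2(y)$ and $F(w)=(-A^Ty,Ax)$. As in [6], accuracy is measured through

$$G(\bar w,w)=\theta(\bar w)-\theta(w)+(\bar w-w)^TF(w)=\theta(\bar w)-\theta(w)-y^TA\bar x+\bar y^TAx.$$

The duality gap of $\bar w\in\Omega$ is $\sup_{w\in\operatorname{dom}\theta}G(\bar w,w)\in[0,\infty]$.

In a *call* to $\theta_1$, an algorithm chooses a continuous strictly monotone map $Q:\mathcal X\to\mathbb R^n$. It receives the point $\tilde x\in\operatorname{dom}\theta_1$ satisfying

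$$\theta_1(x)-\theta_1(\tilde x)+(x-\tilde x)^TQ(\tilde x)\ge0,\qquad\forall x\in\mathcal X,\tag{2.1}$$

together with $\theta_1(\tilde x)$. This point exists by Brouwer's theorem for $x\mapsto\operatorname{prox}_{\theta_1}(x-Q(x))$, and it is unique by strict monotonicity. Calls to $\theta_2$ are defined in the same way. A call is *symmetric* if $Q=\nabla\varphi$, so that it minimizes $\theta_i+\varphi$.

An algorithm knows $A,\mathcal X,\mathcal Y$, makes at most $t$ calls in total, and outputs a point of $\Omega$. It may be adaptive and randomized. Let $e_t(A,\mathcal X,\mathcal Y)$ be the infimum over algorithms of the supremum over $\theta_1,\theta_2$ of the expected gap.

The $d$-th *power* of $(A,\mathcal X,\mathcal Y)$ has the sets $\mathcal X^d,\mathcal Y^d$ and the coupling

$$y^TA_dx=\frac1d\sum_{j=1}^dy_{[j]}^TAx_{[j]}.$$

Its functions $\theta_1,\theta_2$ need not be separable. We define

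$$e_t^\infty=\sup_{d\ge1}e_t(A_d,\mathcal X^d,\mathcal Y^d).$$

**Lemma 2.1.** *Suppose injective linear maps $\iota,\kappa$ satisfy $\iota\mathcal X\subset\mathcal X'$, $\kappa\mathcal Y\subset\mathcal Y'$ and $\kappa^TA'\iota=A$. Then $e_t(A,\mathcal X,\mathcal Y)\le e_t(A',\mathcal X',\mathcal Y')$.*

*Proof.* Transport $\theta_1,\theta_2$ by $\iota,\kappa$ and extend them by $+\infty$. A call with $Q'$ is simulated by a call with $\iota^TQ'\iota$ or $\kappa^TQ'\kappa$. The two gaps agree on the image of $\Omega$, and the transported gap is infinite elsewhere. □

### 2.2 A characterization of kernels

Martingales are defined on finite filtered probability spaces, and their initial values may be random. A martingale $(w_k)_{k=0}^L$ in $\Omega$ *has $L$ crossings of width* $\varepsilon\ge0$ if, for some $a\in\mathbb R$,

$$\mathbb Eq(w_k)\le a\ \text{ for all $k$ of one parity},\qquad\mathbb Eq(w_k)\ge a+\varepsilon\ \text{ for all other $k$}.\tag{2.2}$$

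We call these indices *low* and *high* respectively. Let $\Phi_L$ be the supremum of such $\varepsilon$. We also set

$$\beta=\inf\{\operatorname{osc}h:\ h\text{ is a kernel}\},\qquad\operatorname{osc}h=\sup_\Omega h-\inf_\Omega h.$$

This number is finite by (1.2).

For a finitely supported probability $\mu$ on $\Omega$ with mean $w_\mu$, put

$$J_f(\mu)=\int f\,d\mu-f(w_\mu),\qquad\gamma(\mu)=\max\big|\mathbb E\,y^TAx'-q(w_\mu)\big|.$$

The maximum is over all joint laws of $w,w'$ in which both have law $\mu$. Thus $\gamma\ge|J_q|$, and a bounded $h$ is a kernel exactly when $J_h\ge|J_q|$.

For a martingale $(w_k)_{k=0}^N$, write

$$V=\sum_{k=1}^N(-1)^k\big(\mathbb Eq(w_k)-\mathbb Eq(w_{k-1})\big).$$

The next lemma is an instance of Burkholder's method; compare [1, 10].

**Lemma 2.2.** *Let $\rho$ be bounded on $\Omega$, and suppose $V\le\mathbb E\rho(w_N)$ for every martingale in $\Omega$. Then there is a kernel with $0\le h\le\rho$. Moreover,*

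$$\beta=\sup V=\sup\sum_k|\mathbb Eq(w_k)-\mathbb Eq(w_{k-1})|,\tag{2.3}$$

*where both suprema are over all martingales in $\Omega$, and some kernel satisfies $0\le h\le\beta$.*

*Proof.* Let $h(w)$ be the infimum of $\mathbb E\rho(w_N)-V$ over martingales starting at $w$. Then $0\le h\le\rho$.

Given $\mu$, start at $w_\mu$, jump to the law $\mu$ at one of the first two steps, and rest at the other. From each atom, continue with a nearly optimal martingale, padding these by rests to a common length. The two possible jump times give $h(w_\mu)\le\int h\,d\mu\pm J_q(\mu)$. Hence $h$ is a kernel.

For any kernel $h$, Jensen's inequality for $h\pm q$ gives

$$|\mathbb Eq(w_k)-\mathbb Eq(w_{k-1})|\le\mathbb Eh(w_k)-\mathbb Eh(w_{k-1}).$$

So the second supremum in (2.3) lies between $\sup V$ and $\beta$. The first part, with the constant $\rho=\sup V$, completes the proof. □

### 2.3 Some known results

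Let $1<p<\infty$, $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. For a real Banach space $E$, let $\beta_p(E)$ be the least constant such that

$$\Big\|\sum_k\epsilon_kd_k\Big\|_{L^p(E)}\le\beta_p(E)\Big\|\sum_kd_k\Big\|_{L^p(E)}$$

for all finite martingale difference sequences $(d_k)$ and all signs $\epsilon_k=\pm1$. The space is *UMD* if this constant is finite. We use the following facts.

**(F1)** If $f:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ is convex and $f(x,u)\ge x^Tu$ everywhere, then some maximal monotone operator $T$ satisfies
$$f(x,u)\ge v^Tx+a^Tu-a^Tv\qquad\text{for all }x,u,a\text{ and }v\in T(a).$$
Indeed, by Zorn's lemma $f$ majorizes a minimal function of this kind, and the minimal ones are Fitzpatrick functions of maximal monotone operators [12].

**(F2)** The constant $\beta_p(E)$ is unchanged if the signs are allowed to be predictable, or if only martingales on $\{\pm1\}^N$ with the coordinate filtration are used. Also $\beta_p(\ell_p(E))=\beta_p(E)$. See [8, Chapter 4].

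**(F3)** We have $\beta_p(\mathbb R)=p^*-1$ [2]. The Schatten classes satisfy $\beta_p(S_p)\le Cp^*$ with an absolute constant $C$ [18].

**(F4)** If $E$ is UMD, there is a finite $\tau=\tau(p,E)$ such that $\|\sum d_k'\|_{L^p(E)}\le\tau\|\sum d_k\|_{L^p(E)}$ for all tangent martingale difference sequences [13]; see also [8, Chapter 4]. *Tangent* means that, in a common filtration, $d_k$ and $d_k'$ have the same conditional law given the past.

## 3 Conceptual algorithmic framework

The following lemma turns a convex function on $\Omega$ into a proximal term for $\theta_1$ alone. The three-point argument in its second part is adapted from area convexity [20].

**Lemma 3.1.** *Let $K:\Omega\to\mathbb R$ be convex with $P:=K+q\ge0$, and let $\eta>0$. There is a Lipschitz, strongly monotone map $Q$ on $\mathbb R^n$ such that*

$$K(w)-Q(\tilde x)^T(x-\tilde x)+y^TA\tilde x\ge-\eta,\qquad\forall w\in\Omega,\ \tilde x\in\mathcal X.\tag{3.1}$$

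*If in addition $P$ is lower semicontinuous and $J_P\ge4\gamma$, then $Q$ can be chosen to be a gradient.*

*Proof.* We first find a maximal monotone $T$ with

$$K(w)-v^T(x-a)+y^TAa\ge0,\qquad\forall w\in\Omega,\ v\in T(a).\tag{3.2}$$

The function $f(x,u)=\inf\{K(x,y):(x,y)\in\Omega,\ -A^Ty=u\}$ is convex, and $f(x,u)\ge x^Tu$ because $K\ge-q$. So (F1) gives (3.2).

Under the additional assumptions we choose $T$ differently. Now $P$ is closed and convex. Let $w^0$ minimize $P$, and take $T=\partial\psi$, where

$$\psi(a)=\tfrac12\min_{y\in\mathcal Y}P(a,y)-(y^0)^TAa\quad(a\in\mathcal X)$$

and $\psi=+\infty$ outside $\mathcal X$. Given $v\in\partial\psi(a)$, let $w^1=(a,y^1)$ attain this minimum. Then

$$v^T(x-a)\le\tfrac12P(w)-\tfrac12P(w^1)-(y^0)^TA(x-a).$$

Hence the left side of (3.2) is at least

$$\tfrac12\big(P(w)+P(w^1)\big)-(y-y^0)^TA(x-a).\tag{3.3}$$

Let $\mu$ put mass $1/3$ on each of $w^0,w^1,w$. Since $P(w_\mu)\ge P(w^0)\ge0$, we have $P(w)+P(w^1)\ge3J_P(\mu)\ge12\gamma(\mu)$. Also

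$$(y-y^0)^TA(x-a)=\big[y^TAx+(y^0)^TAa+(y^1)^TAx^0\big]-\big[y^TAa+(y^0)^TAx+(y^1)^TAx^0\big].$$

Each bracket matches the three points by a permutation, so it is within $3\gamma(\mu)$ of $3q(w_\mu)$. Their difference is at most $6\gamma(\mu)$. Thus (3.3) is nonnegative, which proves (3.2).

In either case let $T_\lambda$, $\lambda>0$, be the Yosida approximation of $T$. It is Lipschitz and monotone, and it is a gradient when $T=\partial\psi$. If $v=T_\lambda(\tilde x)$, then $v\in T(\tilde x-\lambda v)$, so (3.2) yields

$$K(w)-v^T(x-\tilde x)+y^TA\tilde x\ge\lambda\|v\|^2+\lambda y^TAv\ge-\tfrac\lambda4\|A^Ty\|^2.$$

As $\Omega$ is compact, $Q=T_\lambda+\lambda I$ satisfies (3.1) for small $\lambda$. □

**A requirement on the parameters.** Given $t\ge2$, choose weights $\alpha_1,\dots,\alpha_t\ge0$ and convex functions $H_0,\dots,H_t:\Omega\to\mathbb R$ such that

$$\sum_{k\text{ odd}}\alpha_k=\sum_{k\text{ even}}\alpha_k=1,\qquad H_0\ge0,\qquad H_{k-1}\le H_k-(-1)^k\alpha_kq.\tag{3.4}$$

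**Algorithm 3.1** A customized PPA for the $d$-th power of (1.1)

Fix $\eta>0$, and start with the affine functions $s_1=\dots=s_d=0$ on $\Omega$. For $k=1,\dots,t$, skipping any $k$ with $\alpha_k=0$, proceed as follows when $k$ is odd.

1. **PPA step.** For each $j$, obtain $Q_j$ from Lemma 3.1 with $K=(H_k+s_j)/\alpha_k$. Call $\theta_1$ with $Q(x)=d^{-1}\big(Q_j(x_{[j]})\big)_{j=1}^d$, and let $x^k$ be the answer.

2. **Update step.** For each $j$, add to $s_j(w)$ the affine function
$$\alpha_k\big\{\eta-Q_j(x^k_{[j]})^T(x-x^k_{[j]})+y^TAx^k_{[j]}\big\}.\tag{3.5}$$

When $k$ is even, exchange $(x,\theta_1,\mathcal X)$ with $(y,\theta_2,\mathcal Y)$, replace $A$ by $-A^T$, and call the answer $y^k$. The output is

$$\bar x=\sum_{k\text{ odd}}\alpha_kx^k,\qquad\bar y=\sum_{k\text{ even}}\alpha_ky^k.$$

**Remark 3.2.** Suppose that $d=1$ and that $K$ and $K+q$ are strictly convex and continuously differentiable near $\Omega$. Then the step has an explicit form: find $\tilde w\in\Omega$ with

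$$\theta_1(x)-\theta_1(\tilde x)+(w-\tilde w)^T\big\{\tfrac12F(\tilde w)+\nabla(K+\tfrac12q)(\tilde w)\big\}\ge0,\qquad\forall w\in\Omega.$$

This is a PPA step for $\partial\theta_1+\frac12F$. The map in braces is strictly monotone and equals $\nabla K(\tilde w)+(0,A\tilde x)$. Solving its $y$-part for $\tilde y=y(\tilde x)$ leaves a call with $Q(\tilde x)=\nabla_xK(\tilde x,y(\tilde x))$. The left side of (3.1) is then minimized at $\tilde w$, where it equals $P(\tilde w)\ge0$. This $Q$ need not be a gradient, which is how asymmetry enters.

## 4 The convergence rate

**Lemma 4.1.** *Under (3.4), Algorithm 3.1 is well defined, and*

$$G(\bar w,w)\le\frac1d\sum_{j=1}^dH_t(w_{[j]})+2\eta,\qquad\forall w\in\operatorname{dom}\theta.\tag{4.1}$$

*Proof.* We show by induction that $H_k+s_j\ge0$ after step $k$. This holds for $k=0$, and it persists through a skipped step by (3.4). Before an odd step,

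$$H_k+\alpha_kq+s_j\ge H_{k-1}+s_j\ge0.$$

So Lemma 3.1 applies, and (3.1) gives $H_k+s_j\ge0$ after the update. Even steps are the same, since the exchange turns $q$ into $-q$.

Evaluate the braces in (3.5) at $w_{[j]}$ and average over $j$. By (2.1), the result is at most

$$\eta+\theta_1(x)-\theta_1(x^k)+y^TA_dx^k.$$

For even $k$ the corresponding bound is $\eta+\theta_2(y)-\theta_2(y^k)-(y^k)^TA_dx$. Summing with the weights $\alpha_k$ and using convexity gives

$$\frac1d\sum_js_j(w_{[j]})\le2\eta-G(\bar w,w).$$

Since $s_j\ge-H_t$ at the end, (4.1) follows. □

We now choose the parameters optimally.

**Theorem 4.2.** *For every $t\ge2$, we have $e_t^\infty\le\Phi_{t-1}$.*

*Proof.* Let $\mathcal C\subset\mathbb R^t$ be the set of vectors $(\mathbb Eq(w_k))_{k=1}^t$ of martingales in $\Omega$. It is bounded, and it is convex because martingales can be mixed. Let $\alpha$ range over the weights allowed in (3.4). For $c\in\mathcal C$,

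$$\min_\alpha\sum_k(-1)^k\alpha_kc_k=\min_{k\text{ even}}c_k-\max_{k\text{ odd}}c_k\le\Phi_{t-1}.$$

The minimax theorem on the closure of $\mathcal C$ gives a single $\alpha$ with $\sum_k(-1)^k\alpha_kc_k\le\Phi_{t-1}$ for all $c\in\mathcal C$. Define

$$H_k(w)=\Phi_{t-1}-\sup\sum_{i=k+1}^t(-1)^i\alpha_i\,\mathbb Eq(w_i),$$

where the supremum is over martingales $(w_i)_{i=k}^t$ in $\Omega$ with $w_k=w$. Then $H_0\ge0$ and $H_t=\Phi_{t-1}$.

The supremum is concave in $w$. Indeed, from a convex combination of $w'$ and $w''$ we can toss a coin, revealed at time $k+1$, and use the values at times $i>k$ of a martingale started at $w'$ or at $w''$. Finally, resting at step $k$ shows that $H_{k-1}\le H_k-(-1)^k\alpha_kq$.

Thus (3.4) holds. Lemma 4.1 bounds the gap by $\Phi_{t-1}+2\eta$ for every $d$ and every $\eta>0$. □

**Remark 4.3.** A single kernel $h\ge0$ gives simpler parameters. Put $\sigma_0=\sigma_t=0$ and $\sigma_k=(-1)^k$ for $0<k<t$, and take

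$$\alpha_k=\frac{|\sigma_k-\sigma_{k-1}|}{t-1},\qquad H_k=\frac{h+\sigma_kq}{t-1}.\tag{4.2}$$

Then $H_k-H_{k-1}=(-1)^k\alpha_kq$, so (3.4) holds with $H_t=h/(t-1)$. For the kernel (1.2), the functions $H_k$ with $0<k<t$ alternate, up to scale, between the two metrics of [6, Section 9].

## 5 The lower bound

The hard functions are maxima of affine functions with decreasing offsets, as in Nemirovski and Yudin [16]. Random directions are hidden from a proximal oracle, as in [22]. Here the directions come from independent copies of a martingale.

**Lemma 5.1.** *Suppose a martingale in $\Omega$ has $t+1$ crossings of width $\varepsilon>0$. Let $M=\max_\Omega|q|$ and $0<\delta\le\varepsilon/(2t+4)$. Then*

$$e_t(A_d,\mathcal X^d,\mathcal Y^d)\ge\big(\varepsilon-2(t+2)\delta\big)\Big(1-(t+2)^2e^{-d\delta^2/(2M^2)}\Big).\tag{5.1}$$

*Proof.* Put $L=t+1$ and $\langle y,x\rangle=y^TA_dx$. Let $\mathbf w_k=(\mathbf x_k,\mathbf y_k)$, $0\le k\le L$, consist of $d$ independent copies of the martingale, with joint filtration $(\mathcal F_k)$. On $\mathcal X^d$ and $\mathcal Y^d$ define

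$$\theta_1(x)=\max_{k\text{ low}}\{\langle\mathbf y_k,x\rangle-k\delta\},\qquad\theta_2(y)=\max_{k\text{ high}}\{-\langle y,\mathbf x_k\rangle-k\delta\}.$$

This is a distribution on finitely many instances. By fixing the random seed, it suffices to bound the average gap of a deterministic algorithm. We may assume that it makes exactly $t$ calls.

Let $u\in\mathcal X^d$ be $\mathcal F_r$-measurable and let $k>r$. Given $\mathcal F_r$, the number $\langle\mathbf y_k-\mathbf y_r,u\rangle$ is an average of $d$ independent centered variables, each lying in an interval of length $2M$. Hoeffding's inequality gives

$$\Pr\big(\pm\langle\mathbf y_k-\mathbf y_r,u\rangle>\delta\mid\mathcal F_r\big)\le\pi:=e^{-d\delta^2/(2M^2)}\tag{5.2}$$

for either fixed sign. The same bound holds with the roles of $x$ and $y$ exchanged.

*The calls.* Consider an auxiliary run in which call $s$ is answered using only the pieces with $k\le s$. By induction, the choice made in call $s$ is $\mathcal F_{s-1}$-measurable, and the output $\bar w$ is $\mathcal F_t$-measurable.

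Suppose call $s$ is made to $\theta_1$, and let $r$ be the low index in $\{s-1,s\}$. On this event the answer $\tilde x$ is $\mathcal F_r$-measurable. For each low $k>s$, (5.2) shows that, except with probability $\pi$,

$$\langle\mathbf y_k,\tilde x\rangle-k\delta\le\langle\mathbf y_r,\tilde x\rangle-r\delta.$$

If this holds for all such $k$, then $\theta_1$ equals its truncation at $\tilde x$ and majorizes it everywhere. So $\tilde x$ also solves (2.1) for $\theta_1$, and by uniqueness it is the true answer. Calls to $\theta_2$ are treated alike, with high indices. Outside at most $tL$ events of probability at most $\pi$, the true and auxiliary runs therefore coincide.

*The output.* One of $L-1,L$ is low and the other is high. Bound $\theta_1(\bar x)$ and $\theta_2(\bar y)$ below by these two pieces. The auxiliary output is $\mathcal F_{L-1}$-measurable, so one application of (5.2) gives

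$$\theta_1(\bar x)-\langle\mathbf y_L,\bar x\rangle+\theta_2(\bar y)+\langle\bar y,\mathbf x_L\rangle\ge-2L\delta,$$

except with probability $\pi$.

*The test point.* Both $\langle\mathbf y_k,\mathbf x_L\rangle$ and $\langle\mathbf y_L,\mathbf x_k\rangle$ are averages of $d$ independent variables in $[-M,M]$ with mean $\mathbb Eq(w_k)$. Outside $L+1$ further events of probability at most $\pi$, (2.2) gives

$$\theta_1(\mathbf x_L)\le a+\delta,\qquad\theta_2(\mathbf y_L)\le-a-\varepsilon+\delta.$$

We have excluded at most $L^2+2\le(t+2)^2$ events. Outside them, $G(\bar w,\mathbf w_L)\ge\varepsilon-2(t+2)\delta$. The gap is always nonnegative, so (5.1) follows. □

Letting $d\to\infty$ and then $\delta\to0$, and recalling Theorem 4.2, we obtain the main result.

**Theorem 5.2.** *For every matrix $A$, all nonempty compact convex sets $\mathcal X,\mathcal Y$, and every $t\ge2$,*

$$\Phi_{t+1}\le e_t^\infty\le\Phi_{t-1}.$$

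## 6 The optimal $O(1/t)$ constant

Along a martingale, the mean of $q$ may move by very unequal amounts. A random delay makes the amounts equal.

**Lemma 6.1.** *Suppose $\mathcal Y=-\mathcal Y$ or $\mathcal X=-\mathcal X$. If a martingale in $\Omega$ with $N$ steps has $V>0$, then for every $L\ge1$ some martingale in $\Omega$ has $L$ crossings of width $V/(L+N-1)$.*

*Proof.* Assume $\mathcal Y=-\mathcal Y$; the other case is analogous. Extend the martingale by $w_j=w_0$ for $j<0$ and $w_j=w_N$ for $j>N$. Put $v_j=(-1)^j(\mathbb Eq(w_j)-\mathbb Eq(w_{j-1}))$, so that $\sum_jv_j=V$.

Let $\nu$ be independent of the martingale, uniform on $\{1-N,\dots,L-1\}$, and revealed at time $0$. Then

$$\hat w_k=\big(x_{k-\nu},\,(-1)^\nu y_{k-\nu}\big),\qquad0\le k\le L,$$

is a martingale in $\Omega$. For $1\le k\le L$, the range of $k-\nu$ contains $\{1,\dots,N\}$. Hence

$$\mathbb Eq(\hat w_k)-\mathbb Eq(\hat w_{k-1})=(-1)^k\,\mathbb Ev_{k-\nu}=\frac{(-1)^kV}{L+N-1}.\qquad\square$$

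**Theorem 6.2.** *For every $t\ge2$, we have $e_t^\infty\le\beta/(t-1)$. If $\mathcal X$ or $\mathcal Y$ is symmetric about the origin, then*

$$\lim_{t\to\infty}t\,e_t^\infty=\beta.$$

*Proof.* For the upper bound, use (4.2) with the kernel $0\le h\le\beta$ of Lemma 2.2. Under the symmetry assumption, Lemma 6.1 and Theorem 5.2 give $e_t^\infty\ge V/(t+N)$ for every martingale with $N$ steps. By (2.3), $\liminf_t t\,e_t^\infty\ge\sup V=\beta$. □

## 7 Customized PPAs in Banach spaces

For a finite-dimensional normed space $Z$, let $e_t(Z)$ and $\beta(Z)$ refer to the case where $\mathcal X$ is the unit ball of $Z$, $\mathcal Y$ is the dual unit ball, and $A=I$. Problem (1.1) then minimizes, over the unit ball, the sum of $\theta_1$ and the $1$-Lipschitz convex function $x\mapsto\theta_2^*(-x)$.

For a nonzero real Banach space $E$ and $1<p<\infty$, put

$$e_t(E,p)=\sup\big\{e_t(\ell_p^n(E_0)):\ n\ge1,\ E_0\subset E\text{ a finite-dimensional subspace}\big\}.$$

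**Theorem 7.1.** *For $t\ge2$, we have $e_t(E,p)\le\beta_p(E)/(t-1)$. Moreover,*

$$\lim_{t\to\infty}t\,e_t(E,p)=\beta_p(E)\in[1,\infty].$$

*In particular, $e_t(E,p)=O(1/t)$ if and only if $E$ is UMD.*

*Proof.* Consider a martingale in the unit balls of $Z$ and $Z^*$, and write $\Delta x_k=x_k-x_{k-1}$. Then

$$V=\mathbb E\,y_N^T\sum_{k\ge1}(-1)^k\Delta x_k.$$

Let $\xi$ be an independent random sign. The sequence $\xi x_0,\xi\Delta x_1,\dots,\xi\Delta x_N$ consists of martingale differences with sum $\xi x_N$. Apply the UMD inequality with each of the two signs on its first term, and average. This gives

$$V\le\beta_p(Z)\,\|x_N\|_{L^p(Z)}\,\|y_N\|_{L^{p'}(Z^*)}.\tag{7.1}$$

Thus $\beta(Z)\le\beta_p(Z)$. The upper bound now follows from (F2) and Theorem 6.2.

Conversely, let $0<b<\beta_p(E)$. By (F2), there are signs $\epsilon_k$ and a martingale $(f_k)$ on $\{\pm1\}^N$ with

$$f_0=0,\qquad\|f_N\|_{L^p}=1,\qquad\Big\|\sum_k\epsilon_k\Delta f_k\Big\|_{L^p}\ge b.$$

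Its values span a finite-dimensional space $E_0$. Choose $g$ of norm one in $L^{p'}(E_0^*)$ that norms this sum, and let $(g_k)$ be its martingale. Then $\sum_k|\mathbb Eg_k^Tf_k-\mathbb Eg_{k-1}^Tf_{k-1}|\ge b$.

Put $n=2^N$. For uniformly random $\omega\in\{\pm1\}^N$, define

$$x_k=\big(n^{-1/p}f_k(\omega\sigma)\big)_{\sigma\in\{\pm1\}^N},\qquad y_k=\big(n^{-1/p'}g_k(\omega\sigma)\big)_{\sigma\in\{\pm1\}^N},$$

where $\omega\sigma$ is the coordinatewise product. This is a martingale in the unit balls of $Z=\ell_p^n(E_0)$ and $Z^*$, and $y_k^Tx_k=\mathbb Eg_k^Tf_k$. So $\beta(Z)\ge b$ by (2.3).

The scalings $d^{-1/p}$ and $d^{-1/p'}$ embed the $d$-th power of this problem into the problem for $\ell_p^{nd}(E_0)$. Lemma 2.1 and Theorem 6.2 give $\liminf_t t\,e_t(E,p)\ge b$. Since $b$ was arbitrary, the proof is complete. □

Uniform convexity is thus insufficient, since some uniformly convex spaces are not UMD [8, Chapter 4]. The next theorem shows that the characterization does not depend on asymmetric calls.

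**Theorem 7.2.** *If only symmetric calls are allowed, it remains true that $e_t(E,p)=O(1/t)$ if and only if $E$ is UMD.*

*Proof.* Necessity follows from Theorem 7.1. Let $E$ be UMD, let $\tau$ be the constant in (F4) for $\ell_p(E)$, and put $B=2\tau\beta_p(E)$. Fix $Z=\ell_p^n(E_0)$. For a martingale in $\Omega$, let $\mu_k$ be the conditional law of $w_k$ given the past, and set

$$\Gamma=\mathbb E\sum_k\gamma(\mu_k).$$

Using fresh randomness at each step, enlarge the filtration by a variable $w_k'$ whose conditional joint law with $w_k$ attains $\gamma(\mu_k)$. Then $d_k'=x_k'-x_{k-1}$ is tangent to $\Delta x_k$. For suitable predictable signs $\epsilon_k$, (F2) and (F4) give

$$\Gamma=\mathbb E\,y_N^T\sum_k\epsilon_kd_k'\le\tau\beta_p(E)\|x_N-x_0\|_{L^p}\le B.$$

Define $h(w)=B-\sup\{\Gamma:w_0=w\}$. Then $0\le h\le B$, and concatenating martingales as in Lemma 2.2 gives $J_h\ge\gamma$. Replace the convex function $h$ by its lower semicontinuous hull, which equals $\lim_{s\uparrow1}h(sw)$ [19, Theorem 7.5]. Both properties survive, since dilating $\mu$ by $s$ multiplies $\gamma(\mu)$ by $s^2$.

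Now use (4.2) with the kernel $9h$. At step $k$, the function $P$ of Lemma 3.1 is $H_{k-1}/\alpha_k$ plus an affine function. Since $(t-1)\alpha_k\le2$,

$$J_P\ge\tfrac12\big(9\gamma-|J_q|\big)\ge4\gamma.$$

So every call can be taken symmetric, and Lemma 4.1 bounds the gap by $9B/(t-1)+2\eta$. □

## 8 Applications

**1). Euclidean balls.** For balls of radii $R_1,R_2$ centered at the origin, the best kernel of the form (1.2) has oscillation $\|A\|R_1R_2$. A single step from $0$ to plus or minus a scaled top singular pair shows that $\beta=\|A\|R_1R_2$. The quadratic kernel behind [6] is therefore optimal in this geometry.

**2). The spaces $\ell_p$.**

**Corollary 8.1.** *Let $1<p<\infty$. Then $e_t(\ell_p^n)\le(p^*-1)/(t-1)$ for all $n$ and all $t\ge2$, and*

$$\lim_{t\to\infty}t\,\sup_ne_t(\ell_p^n)=p^*-1.$$

*The upper bound needs only subproblems that minimize $\theta_i$ plus a sum of convex functions of one coordinate each.*

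*Proof.* The bound and the limit follow from Theorem 7.1 and (F3). For the last assertion, take $\mathcal X=\mathcal Y=[-1,1]$ and $A=1$. By (7.1) and Young's inequality, Lemma 2.2 applies with

$$\rho(x,y)=(p^*-1)\Big(\frac{|x|^p}{p}+\frac{|y|^{p'}}{p'}\Big).$$

After division by $n$, a problem in $\ell_p^n$ is an instance of the $n$-th power of this scalar problem. Run Algorithm 3.1 with (4.2). By (4.1), the gap of the original problem is at most $(p^*-1)/(t-1)+2n\eta$. Each $Q_j$ is a continuous increasing function of one variable, and hence the derivative of a convex function. □

For $p\ne2$, a dimension-free bound of this kind requires a kernel that couples $x$ and $y$.

**Proposition 8.2.** *For the unit ball of $\ell_p^n$, its dual ball and $A=I$, every kernel of the form $h_1(x)+h_2(y)$ has oscillation at least $\frac12n^{|1/2-1/p|}$.*

*Proof.* By symmetry assume $p\ge2$. Write $D_f(z;a)=\frac12(f(z+a)+f(z-a))-f(z)$. The kernel property gives

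$$D_{h_1}(x;a)+D_{h_2}(y;b)\ge|a^Tb|$$

whenever $x\pm a\in\mathcal X$ and $y\pm b\in\mathcal Y$.

Let $u_1,\dots,u_n$ be the coordinate vectors. The martingale $n^{-1/p}\sum_{j\le k}\pm u_j$ makes $n$ steps in $\mathcal X$. Hence $D_{h_1}(x;n^{-1/p}u_i)\le\operatorname{osc}h_1/n$ for some $i$ and $x$.

Let $l=\lceil\sqrt n\,\rceil$. The simple random walk with steps $\pm u_i/l$, started at $0$ and stopped at $\pm u_i$, has mean duration $l^2$. Hence $D_{h_2}(y;u_i/l)\le\operatorname{osc}h_2/l^2$ for some $y$. Adding the two bounds gives $\operatorname{osc}h_1+\operatorname{osc}h_2\ge n^{1-1/p}/l\ge\frac12n^{1/2-1/p}$. □

**3). The maximum and spectral norms.** Let $S_\infty^N$ be the space of real $N\times N$ matrices with the spectral norm.

**Corollary 8.3.** *There are absolute constants $c,C,N_0>0$ such that, for $N\ge N_0$ and $2\le t\le N^{1/9}$,*

$$c\min\Big\{1,\frac{\log N}t\Big\}\le e_t(\ell_\infty^N)\le e_t(S_\infty^N)\le C\min\Big\{1,\frac{\log N}t\Big\}.$$

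*Proof.* The middle inequality is Lemma 2.1 for diagonal matrices.

For the upper bound, take $p=2+\log N$. The spectral ball lies in $N^{1/p}$ times the unit ball of $S_p$, and the nuclear ball lies in the unit ball of $S_{p'}$. So (7.1) and (F3) give $\beta(S_\infty^N)=O(\log N)$. Now use Theorem 6.2, together with Theorem 4.2 and $\Phi_{t-1}\le2$.

For the lower bound, let $l=\lfloor\frac12\log_2N\rfloor$, index coordinates by $\sigma\in\{\pm1\}^l$, and let $\omega\in\{\pm1\}^l$ be uniformly random. Let $y_k$ be the uniform probability vector on the $\sigma$ that agree with $\omega$ in the first $k$ places. Put

$$x_k(\sigma)=\tfrac12\sum_{j\le k}(-1)^j\omega_j\sigma_j\,\mathbf 1[\sigma_i=\omega_i\text{ for all }i<j].$$

Then $(x_k,y_k)$ is a martingale. The sum is an alternating sum of ones followed by at most one more nonzero term, so $\|x_k\|_\infty\le1$. Also $y_k^Tx_k=\frac12\sum_{j\le k}(-1)^j$, which gives $V=l/2$.

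Lemma 6.1 provides $t+1$ crossings of width $\varepsilon=l/(2t+2l)$. With $M=1$ and $\delta=\varepsilon/(4t+8)$, the bound (5.1) is at least $\varepsilon/4$ for some $d=O(t^4\log t)$. For large $N_0$ we have $2^ld\le N$. The maps $x\mapsto x$ and $y\mapsto y/d$, padded with zeros, then embed this power into the problem for $\ell_\infty^N$. Lemma 2.1 completes the proof. □

## 9 Conclusions

For (1.1) with known $A,\mathcal X,\mathcal Y$ and unrestricted monotone proximal terms, martingale crossings determine the dimension-free number of subproblems to within two. A deterministic customized PPA achieves this count. When one of the sets is symmetric about the origin, the design rule of [6], that $h+q$ and $h-q$ be convex, gives the optimal asymptotic constant once $h$ may be nonquadratic and nonseparable.

Two questions are left open. We do not know whether symmetric calls attain the constant $\beta$ in every geometry with a symmetric set, although they attain the optimal constant for $\ell_p$. Also, the kernel behind the spectral norm bound comes from an existence argument, and we do not give one that is efficiently computable.
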